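# Optimal approximation with few queries for monotone submodular functions over matroids of fixed rank

Claude

*Autonomous unpublished manuscript*

## Abstract

For maximizing a monotone submodular function over sets of size $r$, the greedy ratio $1-(1-1/r)^r$ is the best possible with linearly many value queries. For a matroid of rank $r$, fast versions of continuous greedy give $1-1/e-\epsilon$. We ask for the best ratio that nearly linearly many queries allow in this setting, and show that it is neither of these.

For every fixed rank $r\ge2$ there is a threshold $\rho_r$. A randomized algorithm achieves $\rho_r-\epsilon$ in expectation with $n\,\mathrm{polylog}\,n$ value queries, while $\rho_r+\epsilon$ requires $\Omega(n^2)$ of them. (Only value queries are counted.) We show that $\rho_2=\frac12(1+\frac1e)$, and that $\rho_r<1-(1-1/r)^r$ for all $r\ge 2$. Our main result is that
$$\rho_r=1-\frac1e+\Theta\Big(\frac1{r\log r}\Big).$$
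We also determine the best ratio with $\tilde O(n^k)$ value queries, for each fixed $k$, to the same precision.

## 1 Introduction

Submodular objectives describe diminishing returns in allocation, coverage and information gathering. The two basic constraints on a solution are a bound on its cardinality and independence in a matroid. For a monotone objective, greedy achieves $1-(1-1/r)^r$ over sets of size $r$ [13], but only $1/2$ over a matroid [9]. Continuous greedy [2] raised the latter to $1-1/e$, and the two constraints have since been regarded as equally hard.

For a cardinality constraint, much finer information is available. Nemhauser and Wolsey [12] showed that for fixed $r$, the best deterministic algorithm with $O(n^k)$ queries enumerates $k-1$ elements and completes them greedily. Its ratio is $1-\frac1e+\frac{k-1/2}{er}+O(r^{-2})$. To our knowledge, no counterpart for matroids is known. The closest results are the following.

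- The accelerated continuous greedy algorithm of Badanidiyuru and Vondrák [1] achieves $1-1/e-\epsilon$ with $\tilde O(rn)$ value queries. Terao [15] recently obtained this ratio with nearly linearly many value queries at every rank. Inamdar [11] obtains it deterministically at fixed rank, even for intersections of matroids.
- Enumerating one element gains $\Omega(1/r)$ in the ratio (see [8]), but multiplies the number of queries by $n$. A small rank-dependent gain is also known for explicit coverage functions [7].
- As a warm-up for the knapsack constraint, [1, Section 5.1] considers optimal solutions with *two items* and allows $\tilde O(n)$ queries. It obtains $1-1/e-\epsilon$, first for a partition matroid and then for a knapsack. (For general knapsacks, see [4].) The bound of [12] only rules out ratios above $3/4$.

The last item prompts our question. What is the best ratio for the two-item problem, and how does it change with the number of items?

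**Our results.** The objective $f$ is nonnegative, monotone and submodular on $n$ elements, and may be queried on any set. Algorithms are randomized, and ratios hold in expectation. As in [12], we count only value queries and keep $r$ fixed as $n$ grows. Constants in query bounds may depend on $r$ and $\epsilon$, as may the power of $\log n$ hidden by $\tilde O$.

*A threshold at every rank.* Our first result shows that all budgets between $\tilde O(n)$ and $o(n^2)$ give the same ratio.

**Theorem 1.1.** *For every $r\ge2$ there is a number $\rho_r<1-(1-1/r)^r$ with the following property. For every $\epsilon>0$, a $(\rho_r-\epsilon)$-approximation over matroids of rank $r$ can be obtained with $\tilde O(n)$ value queries. A $(\rho_r+\epsilon)$-approximation requires $\Omega(n^2)$ value queries, even for partition matroids.*

*Two items.* At rank two, both the threshold and the algorithm are explicit.

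**Theorem 1.2.** *We have $\rho_2=\frac12(1+\frac1e)\approx0.684$. For choosing one element from each of two disjoint parts, $O(\frac n{\epsilon^2}\log n)$ queries give a $(\rho_2-\epsilon)$-approximation.*

The knapsack version has a different threshold.

**Theorem 1.3.** *There is a number $\rho_{\rm kn}\in[\frac7{10},\frac{12}{17}]$ with the following property. For one knapsack constraint with an optimal solution of at most two items, and any $\epsilon>0$, ratio $\rho_{\rm kn}-\epsilon$ is achievable with $O(n\log^2n)$ queries, and ratio $\rho_{\rm kn}+\epsilon$ requires $\Omega(n^2)$ queries.*

*Large rank.* The case $k=1$ of our main theorem says that $\rho_r=1-1/e+\Theta(1/(r\log r))$.

**Theorem 1.4.** *For every integer $k\ge1$ there are $c,C>0$ such that the following holds for each sufficiently large fixed $r$. Over matroids of rank $r$, the ratio*
$$1-\frac1e+\frac{k-1}{er}+\frac{c}{r\log r}$$
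*is achievable with $\tilde O(n^k)$ value queries. The same ratio with $C$ in place of $c$ requires $\Omega(n^{k+1})$ value queries, even for partition matroids.*

Thus the guarantee of enumeration followed by continuous greedy can be improved. However, only a $\Theta(1/\log r)$ fraction of its gap to the cardinality constraint can be recovered.

| Setting | Queries | From [1] and enumeration | Best possible (this paper) | Cardinality [12] |
|---|---|---|---|---|
| Rank 2 | $\tilde O(n)$ | $1-\frac1e$ | $\frac12(1+\frac1e)$ | $\frac34$ |
| Knapsack, two items | $\tilde O(n)$ | $1-\frac1e$ | between $0.7$ and $0.706$ | $\frac34$ |
| Rank $r$ | $\tilde O(n^k)$ | $1-\frac1e+\frac{k-1}{er}$ | $1-\frac1e+\frac{k-1}{er}+\Theta(\frac1{r\log r})$ | $1-\frac1e+\frac{k-1/2}{er}+O(\frac1{r^2})$ |

Figure 1: Approximation ratios, up to an arbitrarily small $\epsilon$.

**Our techniques.**

*Blind profiles.* We describe hard instances by functions in which one planted element cannot be told from a decoy. This is the hiding method of [12], and is related to the symmetry gap [16]. Duality turns the absence of a harder instance into a scoring rule for elements. Chen, Gao, Lin, Sun and Zhang [3] use the same principle, also with signed multipliers, for nonmonotone objectives in polynomial time.

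*Learning with few guesses.* We optimize the scores with one multiplicative-weights learner [10] per optimal element. Learners per position appear in [14], and auxiliary scores in [8]. For general matroids we keep the learners away from flats that miss their target elements, an idea also used in [11]. As in the value enumeration of [1], polylogarithmically many guesses suffice.

*Counting scales.* This is the main new ingredient. In a hard instance, about $r$ decoys from one part must reduce the marginal value of the planted element of that part. Continuous greedy is tight only if a single decoy has almost no such effect. There are $\log r$ scales in between. Our construction gives each scale a share of about $1/\log r$ of the transition, at a cost quadratic in that share. A doubling argument shows that no instance does better.

**Organization.** Section 2 contains definitions and tools. Section 3 gives the two-item algorithm, Section 4 treats matroids, and Section 5 treats the knapsack. Section 6 proves the lower bounds and completes the theorems.

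## 2 Preliminaries

**Notation.** The ground set is $E$ and $O$ is an optimal solution. We write $S+a=S\cup\{a\}$, $f_S(a)=f(S+a)-f(S)$ and $z_+=\max(z,0)$. The indicator vectors of $T$, $\{i\}$ and $[r]$ are $\mathbf 1_T,\mathbf 1_i,\mathbf 1$, and $|x|=\sum_ix_i$. We discard infeasible singletons and put $d=\max_af(\{a\})$. We may assume $d>0$. If $|O|\le r$, then $d\le f(O)\le rd$.

**Profiles.** For a function $u(x,T)$ of $x\in\mathbb Z_+^r$ and $T\subseteq[r]$, let
$$\Delta_iu=u(x+\mathbf 1_i,T)-u(x,T),\qquad \nabla_iu=u(x,T+i)-u(x,T)\quad(i\notin T).$$
A *profile* is such a function with values in $[0,1]$ and with $u(x,[r])=0$, whose first differences are nonpositive and whose second differences are nonnegative. The latter are $\Delta_i\Delta_ju$ and $\Delta_j\nabla_iu$ for all $i,j$, and $\nabla_i\nabla_ju$ for $i\ne j$. Think of $u(x,T)$ as the value still missing after taking $x_i$ decoys from each part $i$ and the planted elements indexed by $T$.

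Write $u(x)=u(x,\emptyset)$. A profile is *$k$-blind* if $u(x,T)=u(x+\mathbf 1_T)$ whenever $|T|\le k$. For a finite set $X\subseteq\mathbb Z_+^r$ containing $\mathbf 1$, define
$$\rho(X)=1-\sup_{u\text{ 1-blind}}\ \min_{x\in X}u(x),\qquad \rho_r=\rho(\{\mathbf 1\}),\qquad \rho_{\rm kn}=\rho(\{(1,1),(0,2)\}).$$

For a 1-blind profile put $\alpha_i(x)=u(x)-u(x+\mathbf 1_i)$. Supermodularity in $T$ gives
$$-\nabla_iu(x,T)\le\alpha_i(x),\qquad u(x)-\sum_{i\in T}\alpha_i(x)\ \le\ u(x,T)\ \le\ -\sum_{i\notin T}\nabla_iu(x,T).\tag{1}$$
In particular $u(x)\le\sum_i\alpha_i(x)$. For $r=2$ this reads
$$u(i,j)\ge u(i+1,j)+u(i,j+1).\tag{2}$$
Conversely, let $u:\mathbb Z_+^2\to[0,1]$ be nonincreasing, have nonnegative second differences and satisfy (2). Then $u(x,\{i\})=u(x+\mathbf 1_i)$ and $u(x,[2])=0$ define a 1-blind profile.

We need three standard tools.

**Lemma 2.1 (Multiplicative weights [10], with deletions).** *Let $0<\beta<1$ and $R=\lceil\beta^{-2}\ln n\rceil$. A learner starts with unit weights on at most $n$ elements. In each of $R$ rounds it plays the normalized weights $\mu$, receives gains $g(a)\in[-1,1]$, and multiplies the weight of each $a$ by $e^{\beta g(a)}$. Sets of elements may be deleted before any round. If $o$ is never deleted, then the average of $g(o)-\mathbf E_\mu g$ over the rounds is at most $2\beta$. Moreover, at most $3R$ deletions remove more than a $\beta$ fraction of the current weight.*

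*Proof.* A round multiplies the total weight by at most $\exp(\beta\mathbf E_\mu g+\beta^2)$. Comparing the total with the weight of $o$ gives the first statement. After $D$ large deletions we have $e^{-\beta R}\le ne^{\beta R}e^{-\beta D}$, so $D\le3R$. ∎

**Lemma 2.2 ([6]).** *If $h$ is supermodular and $Y'$ contains each element of $Y$ independently with probability $\theta$, then $\mathbf Eh(Y')\le(1-\theta)h(\emptyset)+\theta h(Y)$.*

**Lemma 2.3 (Minimax [5]).** *Let $\mathcal K$ be a compact convex set in a Hausdorff topological vector space, and let $\mathcal C$ be convex. If $\Phi:\mathcal K\times\mathcal C\to\mathbb R$ is affine in each argument and continuous in the first, then $\inf_{\mathcal C}\max_{\mathcal K}\Phi=\max_{\mathcal K}\inf_{\mathcal C}\Phi$.*

## 3 Two items

Here a solution takes one element from each of two disjoint parts $E_1,E_2$, and $O=\{o_1,o_2\}$. For $m\ge1$ let
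$$\kappa_m=\int_0^1z^{m-1}(1-z)e^{-z}dz,\qquad \pi_m=\kappa_m-\kappa_{m+1}=\int_0^1z^{m-1}(1-z)^2e^{-z}dz,$$
and let $\pi_0=\frac12(1-\frac1e)$. Then $\kappa_1=1/e$, $\pi_1=1-2/e$, and $\sum_{m\ge0}\pi_m=\rho^*:=\frac12(1+\frac1e)$.

> **Algorithm 1** Two Parts
>
> **Input:** $f$, $E_1$, $E_2$, $\epsilon$. **Output:** one element of each part.
>
> 1. Start learners $\mu_1,\mu_2$ on $E_1,E_2$, with $\beta=\epsilon/4$.
> 2. In each of $R$ rounds:
>    - Draw $a_1\sim\mu_1$ and $a_2\sim\mu_2$, and record $\{a_1,a_2\}$.
>    - Draw $i\in\{1,2\}$ uniformly, and $m$ with probability $\pi_m/\rho^*$. Let $S$ consist of $m$ independent samples from $\mu_i$.
>    - Give both learners the gains $g(a)=f_S(a)/d$.
> 3. Return the best recorded pair.

The algorithm makes $O(\frac n{\epsilon^2}\log n)$ queries. Its analysis rests on one inequality.

**Claim 3.1.** *Let $h:\mathbb Z_+^2\to\mathbb R_+$ be bounded, symmetric and concave in each argument. Put $D_m=h(1,m)+h(0,m+1)-h(0,m)$. Then $\sum_{m\ge0}\pi_mD_m\le h(1,1)$.*

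*Proof.* Let $m\ge2$. Integrating the derivative of $z^{m-1}(1-z)^2e^{-z}$ gives $(m-1)\pi_{m-1}=2\kappa_m+\pi_m$. Equivalently, $(m-1)\kappa_{m-1}=(m+1)\kappa_m+\pi_m$. Place the nonnegative masses $\kappa_m$, $\pi_m$ and $\pi_{m-1}-\pi_m$ at $m+1$, $1$ and $0$. They have total $\kappa_{m-1}$ and mean $m-1$. By concavity and symmetry,
$$\kappa_{m-1}h(m-1,m)\ge\kappa_mh(m,m+1)+\pi_mh(1,m)+(\pi_{m-1}-\pi_m)h(0,m).$$
Sum over $m\ge2$, so that the $\kappa$ terms telescope. Then use $h(1,2)\le2h(1,1)-h(0,1)$:
$$\sum_{m\ge1}\pi_mD_m\le\kappa_1h(1,2)+\pi_1\big(h(1,1)-h(0,1)\big)\le h(1,1)-(1-\tfrac1e)h(0,1).$$
Finally, $\pi_0D_0\le2\pi_0h(0,1)=(1-\frac1e)h(0,1)$. ∎

**Claim 3.2.** *Algorithm 1 has approximation ratio $\rho^*-\epsilon$.*

*Proof.* Condition on the start of a round. Let $h_0(i,j)$ be the expected value of $i$ samples from $\mu_1$ together with $j$ samples from $\mu_2$. Since $f$ is monotone and submodular, $h_0$ is concave in each argument. Claim 3.1 for $h(i,j)=\frac12(h_0(i,j)+h_0(j,i))$ gives
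$$\mathbf Ef(\{a_1,a_2\})\ge\rho^*\,\mathbf E[f(S)+f_S(a_1)+f_S(a_2)].$$
Average over the rounds. By Lemma 2.1, replacing each $a_i$ by $o_i$ on the right costs at most $4\beta d\le\epsilon f(O)$ in total. The claim follows from $f(S)+f_S(o_1)+f_S(o_2)\ge f(O)$. ∎

## 4 Matroid constraint

We first give an algorithm that attains $\rho_r$, and then bound $\rho_r$ from below.

### 4.1 The algorithm

The next claim plays the role of Claim 3.1.

**Claim 4.1.** *For all $X$ and $\epsilon>0$ there are a distribution $\theta$ on $X$ and real numbers $c_{x,i}$, finitely many nonzero, such that every profile $u$, blind or not, satisfies*
$$\sum_{x\in X}\theta_xu(x)+\sum_{x,i}c_{x,i}\big(u(x,\{i\})-u(x+\mathbf 1_i)\big)\le1-\rho(X)+\epsilon.$$

*Proof.* Profiles form a compact convex set in the product topology. The infimum of the left side over $(\theta,c)$ is $\min_Xu$ if $u$ is 1-blind, and $-\infty$ otherwise. Apply Lemma 2.3. ∎

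Take $X=\{\mathbf 1\}$, $\Gamma=1+\sum|c_{x,i}|$ and $\beta=\epsilon/(r\Gamma)$. These depend only on $r$ and $\epsilon$, so $R=O(\log n)$. Given $\mu_1,\dots,\mu_r$, let $S_x$ be a random set consisting of $x_i$ independent samples from each $\mu_i$.

> **Algorithm 2** Matroid of Rank $r$
>
> **Input:** $f$, the matroid, $\epsilon$. **Output:** an independent set.
>
> Make one run for each $v=d(1+\epsilon)^j$ in $[d,rd]$ and each binary string of length $r(3R+r)$ with at most $r^2$ ones. All runs use the same random numbers. In a run, put $\hat f=\min(1,f/v)$, start $r$ learners on $E$, and repeat $R$ times:
>
> 1. While some $i$ and some flat $F$ satisfy $\beta<\mu_i(F)<1$, read the next bit. Delete $E\setminus F$ from learner $i$ if it is 1, and delete $F$ if it is 0. End the run if no bit is left.
> 2. Draw $S_{\mathbf 1}$, and record it if it is independent.
> 3. Draw the sets $S_x$, and give learner $i$ the gains $g_i(a)=\Gamma^{-1}\sum_xc_{x,i}\hat f(S_x+a)$.
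>
> Return the best recorded set, or $\emptyset$ if there is none.

**Claim 4.2.** *Algorithm 2 makes $O(n\log^{r^2+1}n)$ value queries and has ratio $\rho_r-5\epsilon$.*

*Proof.* There are $O(\log^{r^2}n)$ runs, with $O(n\log n)$ queries each.

Let $O=\{o_1,\dots,o_r\}$ be an optimal base and take $v\le f(O)\le(1+\epsilon)v$. Consider the execution in which each bit tells whether $o_i\in F$. It never deletes $o_i$ from learner $i$. A bit 1 lowers the rank of the learner's support, so each learner reads at most $r$ ones. By Lemma 2.1 it reads at most $3R$ zeros. Hence this execution is one of the runs.

In a round of this run, condition on the state after step 1. Then
$$u(x,T)=1-\mathbf E\hat f\big(S_x\cup\{o_i:i\in T\}\big)$$
is a profile, because $\hat f$ is monotone and submodular and $\hat f(O)=1$. The second sum in Claim 4.1 is the conditional expectation of $\Gamma\sum_i(\mathbf E_{\mu_i}g_i-g_i(o_i))$. Its expected average over the rounds is at least $-2\epsilon$. So the average of $\mathbf E\hat f(S_{\mathbf 1})$ is at least $\rho_r-3\epsilon$.

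Write $S_{\mathbf 1}=\{a_1,\dots,a_r\}$. Suppose that $a_1,\dots,a_{i-1},o_i,\dots,o_r$ form a base, and let $F$ be the span of this base without $o_i$. Since $o_i\notin F$, step 1 ensures $\mu_i(F)\le\beta$. Thus $a_i$ can replace $o_i$ with probability at least $1-\beta$. It follows that $S_{\mathbf 1}$ is a base with probability at least $1-\epsilon$. As $\hat f\le1$, the expected output value is at least $(\rho_r-4\epsilon)v$. ∎

*Remark.* Suppose that disjoint parts $E_i\ni o_i$ are given. Start learner $i$ on $E_i$, omit step 1, and in step 2 record $S_x$ for $x\sim\theta$. For any $X$, the same proof gives ratio $\rho(X)-5\epsilon$ with $O(n\log n)$ queries. For some $x\in X$, the output has at most $x_i$ elements in each $E_i$.

### 4.2 Beating $1-1/e$

Fix a 1-blind profile $u$ and put $\gamma=1/e-u(\mathbf 1)$. We show that $\gamma=\Omega(1/(r\log r))$ for large $r$. We may assume $u(\mathbf 1)\ge1/5$.

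Set $K=8\ln r$ and $\sigma=1/(96K)$. For an integer $M\ge1$ put $p=\sigma/M$. Draw $(x,T)$ by treating each coordinate independently as follows.

| Outcome | Probability |
|---|---|
| $i\notin T$ and $x_i=M+\mathrm{Bernoulli}(t)$ | $p$ |
| $i\in T$ and $x_i=3M$ | $\lambda p$ |
| $i\in T$ and $x_i=1$ | $(1-p)t-3\lambda\sigma$ |
| $i\in T$ and $x_i=0$ | the rest |

This is defined for $\lambda\in[0,1]$ and $t\in[\frac14,1]$, and for all $t\in[0,1]$ when $\lambda=0$. Each $x_i$ has mean $t+\sigma$. Define
$$U_M(\lambda,t)=\mathbf Eu(x),\qquad\Psi_M(\lambda,t)=\tfrac1p\mathbf Eu(x,T),\qquad G(t)=U_1(0,t),\qquad\xi=-G'-G.$$

For given parameters, let $A(m)$ be the sum over $i$ of $\mathbf Eu(x)$ after overwriting $x_i$ by $m$. Define $B(m)$ and $C(m)$ in the same way from $u(x,T)$, with $i$ also removed from $T$ for $B$ and inserted into $T$ for $C$. Put $\alpha(m)=A(m)-A(m+1)$. The functions $A,B,C$ are convex, and $B-C$ is nonincreasing. By (1),
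$$B-C\le\alpha,\qquad\Psi_M\le(B-C)(M)\le\alpha(M)\le r/M.\tag{3}$$
The last step uses $0\le A\le r$ and convexity. Differentiating the product measure gives
$$-\partial_tU_M=(1-p)\alpha(0)+p\,\alpha(M)\ \ge\ \Psi_M.\tag{4}$$

By (3), $G-\Psi_M$ is a positive constant or more once $M\ge10r$. We bound it in terms of $\gamma$ at $M=1$, and show that doubling $M$ barely more than doubles it.

**Claim 4.3.** *We have $\xi\ge0$, $G(1-\sigma)\ge u(\mathbf 1)$ and $\int_0^{1-\sigma}\xi\le e\gamma$. For $t\ge\frac14$, we have $G-\Psi_1(0,t)\le2\xi/\sigma$.*

*Proof.* Take $M=1$ and $\lambda=0$, and let $\tau=(1-\sigma)(\alpha(0)-\alpha(1))\ge0$. By (4), $-G'=\alpha(1)+\tau$. By (1), $G\le\mathbf E\alpha(x_1)\le\alpha(1)+(1-t)\tau$. Hence $\xi\ge t\tau\ge0$ and $\alpha(1)\ge G-\xi/t$. Again by (1) and (4),
$$\sigma\Psi_1\ge G-(1-\sigma)\alpha(0)=\sigma\alpha(1)-\xi.$$
This proves the last statement, since $t\ge\sigma$.

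The proof of $\xi\ge0$ also applies to plain Bernoulli$(t)$ coordinates, and shows that $\mathbf Eu(x)\le e^{-t}$ for them. Thus $G(0)\le e^{-\sigma}$. Jensen's inequality, one coordinate at a time, gives $G(1-\sigma)\ge u(\mathbf 1)$. Therefore
$$\int_0^{1-\sigma}e^t\xi\,dt=G(0)-e^{1-\sigma}G(1-\sigma)\le e^{1-\sigma}\gamma.\qquad∎$$

**Claim 4.4.** *$U_M$ and $\Psi_M$ are nondecreasing in $\lambda$, and*
$$\partial_\lambda U_M\le12\sigma\,(-\partial_tU_M-\Psi_M+\partial_\lambda\Psi_M).$$

*Proof.* Let $D=\alpha(0)-\alpha(3M)$. Differentiation and convexity give
$$\partial_\lambda U_M=3\sigma\Big(\frac{A(3M)-A(0)}{3M}+\alpha(0)\Big)\in[0,3\sigma D],$$
$$\partial_\lambda\Psi_M=C(3M)-C(0)-3M\big(C(1)-C(0)\big)\ge C(3M)-3C(M)+2C(0)\ge0.$$
Using (3) and $B(3M)\ge3B(M)-2B(0)$, we get
$$\alpha(3M)\ge3(B-C)(M)-2(B-C)(0)-\partial_\lambda\Psi_M\ge3\Psi_M-2\alpha(0)-\partial_\lambda\Psi_M.$$
By (4), $\alpha(0)\le-\partial_tU_M+\sigma D$. Hence $(1-3\sigma)D\le3(-\partial_tU_M-\Psi_M)+\partial_\lambda\Psi_M$. Both terms on the right are nonnegative and $\sigma\le1/12$, so the claim follows. ∎

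**Claim 4.5.** *We have $G\le U_M(0,t)$ and $U_{2M}(0,t)\le U_M(1,t)$. With $q=\frac{1-p}{2-p}$,*
$$\Psi_M(0,t)\le q\,\Psi_{2M}(0,t)+(1-q)\,U_{2M}(0,t).$$

*Proof.* Since $u$ is convex in each coordinate, the first two inequalities reduce to comparing $\mathbf E\varphi(x_i)$ for convex $\varphi$. The first holds because $M\cdot\mathrm{Bernoulli}(\sigma/M)$ dominates $\mathrm{Bernoulli}(\sigma)$ in this sense. For the second, the means agree, so we may assume $\varphi(0)=\varphi(1)=0$. Then $\varphi$ is nonnegative and nondecreasing, and $\frac p2\varphi(2M+1)\le p\,\varphi(3M)$ suffices.

For the third, draw $(x,T)$ with $\lambda=0$. Independently for each $i\notin T$, replace the summand $M$ of $x_i$ by $0$ or $2M$ with equal probability. Call the result $x'$. Convexity gives $\mathbf Eu(x,T)\le\mathbf Eu(x',T)$.

Let $T'$ consist of all coordinates that did not receive $2M$. Then $(x',T')$ has the law for $2M$. Given this pair, $T$ arises from $T'$ by removing elements independently with probability $\theta=p/(2-p)$. Lemma 2.2 gives $p\Psi_M\le(1-\theta)\frac p2\Psi_{2M}+\theta U_{2M}$. Divide by $p$. ∎

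**Claim 4.6.** *$\rho_r\ge1-1/e+\Omega(1/(r\log r))$.*

*Proof.* We average over $t$ to remove the derivative $\partial_t$. Define
$$\langle h\rangle=\int_{1/4}^{3/4}\min\{1,e^{K(t-1/2)}\}\,h(t)\,dt.$$
For $0\le h\le1$, integration by parts gives $\langle-h'\rangle\le K\langle h\rangle+r^{-2}$. Put
$$v_M(\lambda)=\langle U_M-G\rangle\ge0,\qquad y_M(\lambda)=\langle G-\Psi_M\rangle,\qquad\eta=\langle\xi\rangle+r^{-2}\le e\gamma+r^{-2},$$
and $z_M=y_M(0)_++\eta$. For every $\lambda$, taking $h=U_M-G$ yields
$$\langle-\partial_tU_M\rangle\le\langle G\rangle+\eta+Kv_M(1).$$
By (4), this implies $-y_M(1)\le\eta+Kv_M(1)$. Now average Claim 4.4 over $t$ and integrate it over $\lambda$:
$$v_M(1)-v_M(0)\le12\sigma\big(\eta+Kv_M(1)+2y_M(0)-y_M(1)\big)\le\tfrac14v_M(1)+24\sigma z_M.$$
Together with Claim 4.5 and $q\ge(1-\sigma)/2$, this gives
$$v_{2M}(0)\le\tfrac43v_M(0)+32\sigma z_M,\qquad z_{2M}\le\tfrac2{1-\sigma}\big(z_M+v_{2M}(0)\big).$$

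Let $\Lambda=2(1+96\sigma)/(1-\sigma)$. Since $v_1(0)=0$, induction on $l$ shows that
$$z_{2^l}\le\Lambda^lz_1,\qquad v_{2^l}(0)\le48\sigma\Lambda^lz_1.$$
Choose $l$ with $10r\le2^l<20r$. Then $\sigma l=O(1)$, so $\Lambda^l=O(r)$. On $[\frac14,\frac34]$ we have $G\ge u(\mathbf 1)\ge\frac15$ and $\Psi_{2^l}\le\frac1{10}$. Hence $z_{2^l}\ge\frac1{40}$ and $z_1=\Omega(1/r)$.

On the other hand, Claim 4.3 gives $z_1\le3\eta/\sigma$. Thus $e\gamma+r^{-2}=\Omega(\sigma/r)$, with an absolute constant. ∎

## 5 Knapsack constraint

Let the capacity be 1, let $c(a)$ be the cost of $a$, and assume $|O|\le2$.

**Claim 5.1.** $\frac7{10}\le\rho_{\rm kn}\le\frac{12}{17}$.

*Proof.* Write $u_{ij}=u(i,j)$ for a 1-blind profile. By (2), convexity and monotonicity,
$$1\ge u_{10}+u_{11}+u_{02}\ge3u_{11}+u_{02}-u_{12},$$
$$2u_{12}\le u_{02}+u_{22}\le u_{02}+u_{21}\le u_{02}+u_{11}-u_{12}.$$
Hence $8u_{11}+2u_{02}\le3$, and $\min(u_{11},u_{02})\le\frac3{10}$.

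For the other bound, let $H_{ab}(i,j)=(a-i)_+(b-j)_+$ and $u=(4H_{11}+3H_{12}+2H_{23}+H_{34})/34$. Each $H_{ab}$ is nonincreasing with nonnegative second differences. The nonzero values of $34u$ form the rows $(34,20,10,3)$, $(14,10,6,2)$ and $(4,3,2,1)$. They satisfy (2), and $u_{11}=u_{02}=\frac5{17}$. ∎

**Claim 5.2.** *Ratio $\rho_{\rm kn}-\epsilon$ is achievable with $O(n\log^2n)$ queries.*

*Proof.* Call an item light if its cost is at most $\frac12$, and heavy otherwise. Try all singletons, and two greedy steps on the light items. This gives ratio $\frac34$ unless $O$ has one heavy and one light item.

Sort the items by the key $c(a)$ for light items and $1-c(a)$ for heavy items, putting light items first in ties. A heavy and a light item fit together exactly when the light one comes first. Halve the list recursively. At each split, let $E_1$ be the heavy items of the right half and $E_2$ the light items of the left half. If both are nonempty, apply the remark in Section 4.1 with $X=\{(1,1),(0,2)\}$.

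Every output is feasible, and some split separates the two items of $O$. Each of the $O(\log n)$ levels uses $O(n\log n)$ queries. ∎

## 6 Lower bounds

### 6.1 Hiding a solution

Split $E$ into $r$ parts of size $m=\lfloor n/r\rfloor$, making any remaining elements infeasible and worthless. Let $x(S)$ count the elements of $S$ in each part. Call $S$ feasible if $x(S)\le x$ for some $x\in X$. For $X=\{\mathbf 1\}$ this is a partition matroid. For $X=\{(1,1),(0,2)\}$ it is a knapsack with costs $0.6$ and $0.4$.

**Claim 6.1.** *If $u$ is a $k$-blind profile and $\epsilon>0$, then ratio $1-\min_Xu+\epsilon$ requires $\Omega(n^{k+1})$ queries.*

*Proof.* Choose one element $o_i$ from each part, uniformly and independently, and let $O$ be their set. Put $\eta=\epsilon/(2\max_X|x|)$ and
$$f_O(S)=\min\big\{1,\ 1-u\big(x(S\setminus O),\{i:o_i\in S\}\big)+\eta|S|\big\},$$
$$f_0(S)=\min\big\{1,\ 1-u(x(S))+\eta|S|\big\}.$$
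Both functions are nonnegative, monotone and submodular, and $f_O(O)=1$. They differ at $S$ only if $|S|<1/\eta$ and $|S\cap O|>k$. For a fixed $S$ this has probability at most $(\eta m)^{-k-1}$.

Fix the random bits of an algorithm with $Q$ queries, and run it on $f_0$. Except with probability $(Q+1)(\eta m)^{-k-1}$, the two functions agree on all its queries and on its output. Its expected value on $f_O$ is therefore at most $1-\min_Xu+\epsilon/2+(Q+1)(\eta m)^{-k-1}$. ∎

### 6.2 Separation from the cardinality constraint

**Claim 6.2.** $\rho_2\le\frac12(1+\frac1e)$.

*Proof.* Define
$$u(i,j)=\frac1{2e}\sum_{s\ge1}\frac{(s-i)_+(s-j)_+}{s!}.$$
This function is nonincreasing with nonnegative second differences. Also $u(0,0)=1$ and $u(1,1)=\frac12(1-\frac1e)$. To check (2), assume $i\le j$ and write $s=j+a$. The difference of the two sides, multiplied by $2e$, is
$$\sum_{a\ge1}\frac{a-(a-1)(j+a-i)}{(j+a)!}\ \ge\ \sum_{a\ge1}\Big(\frac a{(j+a)!}-\frac{a-1}{(j+a-1)!}\Big)=0.\qquad∎$$

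**Claim 6.3.** *$\rho_r<1-(1-1/r)^r$ for all $r\ge2$.*

*Proof.* The function $u_0(x,T)=(1-|T|/r)(1-1/r)^{|x|}$ is a 1-blind profile. Its difference inequalities are strict, except for those of type $\nabla_i\nabla_j$ and those at $T=[r]$.

Let $v(x)=(r-|x|)!/(r-1)^{r-|x|}$ on $\{0,1\}^r$, and $v(x)=0$ elsewhere. Then $v+\sum_i\Delta_iv\le0$, with equality except at $\mathbf 1$. Set $v(x,T)=v(x)+\sum_{i\in T}\Delta_iv(x)$ for $T\ne[r]$, and $v(x,[r])=0$. This function is supermodular in $T$, satisfies the 1-blindness identity, and has finite support.

Hence $(u_0+\eta v)/(1+\eta v(0))$ is a 1-blind profile for small $\eta>0$. Its value at $\mathbf 1$ exceeds $(1-1/r)^r$, because $v(\mathbf 1)/v(0)=(r-1)^r/r!$ does. ∎

### 6.3 Large rank

Fix $k\ge1$. We construct a $k$-blind profile with $u(\mathbf 1)\ge\frac1e-\frac{k-1}{er}-O(\frac1{r\log r})$. Notation is local to this subsection.

**Scales.** Let $N=\lfloor c_0\log r\rfloor$. For $k+2\le l<N$ put
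$$M_l=4^l,\qquad q_l=lM_l/64,\qquad\delta_l=(l/N)^2,\qquad w_l=(2l+1)/N^2\le3\delta_l/l.$$
Each $q_l$ is an integer with $q_l\ge k+2\ge3$. Put $\delta=\delta_{k+2}$. Then $\sum_{j\ge l}w_j=1-\delta_l$ and $\sum_lw_l=1-\delta$.

We write $O^*(g)$ for a quantity bounded in absolute value by $2^{O(N)}g$, uniformly in $x$ and $T$, with constants depending only on $k$. Choose $c_0>0$ so small that $q_l\le r$ and every term $O^*(1/r)$ below is $o(\delta)$.

Fix a smooth function $\tau$ with $0\le\tau'\le1$, equal to $t$ on $[0,1]$ and constant on $[2,\infty)$. For functions of an integer $m$, let $\Delta$ denote the forward difference in $m$. Define
$$a_l(0)=0,\qquad\Delta a_l(m)=\min\{1,(2-m/M_l)_+\},\qquad b_l(m,t)=a_l(m)+\tau(t)\big(1-\Delta a_l(m)\big).$$
Then $0\le a_l\le b_l\le3M_l$ and $\Delta b_l\ge0$. The second differences satisfy $|\Delta^2a_l|\le1/M_l$ and $|\Delta^2b_l|\le3/M_l$. They vanish outside the interval $J_l=[M_l-1,2M_l)$, and these intervals are disjoint. Put $a=\sum_lw_la_l$ and $b=\sum_lw_lb_l$.

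For a pair $(x,T)$ write
$$t=|x|/r,\qquad I=[r]\setminus T,\qquad s=|I|/r,\qquad\bar a=\tfrac1r\sum_ia(x_i),\qquad\bar b=\tfrac1r\sum_ib(x_i,t).$$

**One submodular function per scale.** Let $h_l(\emptyset)=0$ and $h_l(\{i\})=3M_l+b_l(x_i,t)$, and let $h_l=6M_l$ on all larger subsets of $[r]$. This function is monotone and submodular. So is
$$H_l(I)=\frac r{q_l}\,\mathbf Eh_l(I\cap Y),$$
where $Y$ is a uniformly random subset of $[r]$ of size $q_l$.

For $i\in I$, the coefficient of $b_l(x_i,t)$ in $H_l(I)$ is $1-p_l$, where
$$p_l=\Pr[\,|I\cap Y|\ge2\mid i\in Y\,]\le q_ls.$$
It changes by $O^*(1/r)$ when $|I|$ changes by one. If $|T|\le k$, then $|I\cap Y|\ge2$ always holds, so
$$\sum_lw_lH_l(I)=r\zeta,\qquad\text{where }\zeta=384\sum_lw_l/l=O(1/N).$$

**The profile.** Define $L$ by $L(0)=L(1)=0$ and by $\Delta^2L(j)=1$ for $j\le k-2$, $\Delta^2L(j)=\delta$ for $j\in\{k-1,k\}$, and $\Delta^2L(j)=0$ for $j>k$. Then $L(j)=\binom j2$ for $j\le k$, and $L(r)/r\le k-1+2\delta$. Set $\omega=\frac12+\zeta+L(r)/r$ and
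$$W(x)=\sum_i\Big(\tau(t)a(x_i)-\sum_{m<x_i}a(m)\Big)-(1-\delta)r\int_0^t\tau-\omega|x|,$$
$$Z(x,T)=\sum_{i\in I}b(x_i,t)-\sum_lw_lH_l(I)-rs(\bar b-\zeta)+r(s^2-s)\big(\bar b-\tau'(t)\bar a\big)+L(|T|)-(1-s)L(r),$$
$$U(x)=\exp\big(-t+W(x)/r^2\big),\qquad\tilde u(x,T)=U(x)\big(s+Z(x,T)/r^2\big).$$
Note that $U(0)=1$ and $Z(x,\emptyset)=Z(x,[r])=0$. We show that $\tilde u$ is a profile with room to spare, and that it is almost blind.

**Claim 6.4.** *For large $r$, $\tilde u$ is a profile. At points with $|T|\le k$, each of its difference inequalities has slack at least $\delta U(x)/(5r^2)$.*

*Proof.* A unit step in $x$ changes $t$ by $1/r$, and $\tau$ has bounded derivatives. Hence
$$\Delta_iW=-b(x_i,t)+\tau'\bar a-\omega+O^*(\tfrac1r),\qquad\Delta_i\Delta_jW=-[i=j]\,\Delta b(x_i,t)+O^*(\tfrac1r).\tag{5}$$
Expanding the exponential gives
$$\Delta_iU=-\frac Ur\big(1+O^*(\tfrac1r)\big),\qquad\Delta_i\Delta_jU=\frac U{r^2}\big(1-[i=j]\,\Delta b(x_i,t)+O^*(\tfrac1r)\big).$$

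Next, $\nabla_iZ=O^*(1)$, and so $Z=O^*(rs)$. The part of $Z$ that depends on $x$ is
$$\sum_lw_lp_l\sum_{i\in I}b_l(x_i,t)+(s^2-2s)\sum_ib(x_i,t)+(s-s^2)\,\tau'(t)\sum_ia(x_i).\tag{6}$$
Each term depends on one coordinate $x_i$ and smoothly on $t$. Its coefficient is $O^*(s)$. When an index enters $T$, its own coefficients in the first sum drop to zero, and all other coefficients change by $O^*(1/r)$. Since $p_l\le1$ and $\Delta b_l\ge0$, we obtain, for $j\ne i$,
$$\Delta_iZ=O^*(s),\quad\ \Delta_i\Delta_jZ=O^*(\tfrac sr),\quad\ \Delta_j\nabla_iZ=O^*(\tfrac1r),\quad\ \Delta_i\nabla_iZ\ge-\Delta b(x_i,t)-O^*(\tfrac1r).$$
Also $\Delta_i^2Z=O^*(s)$. By the product rule, $\Delta_i\tilde u$ and $\nabla_i\tilde u$ equal $-sU/r$ and $-U/r$, up to factors $1+O^*(1/r)$. For $j\ne i$, the differences $\Delta_i\Delta_j\tilde u$ and $\Delta_j\nabla_i\tilde u$ likewise equal $sU/r^2$ and $U/r^2$. The diagonal differences satisfy
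$$\Delta_i^2\tilde u=\frac U{r^2}\Big(s\big(1-\Delta b(x_i,t)\big)+\Delta_i^2Z+O^*(\tfrac sr)\Big),\qquad\Delta_i\nabla_i\tilde u\ge\frac U{r^2}\Big(1-\Delta b(x_i,t)-O^*(\tfrac1r)\Big).\tag{7}$$

If $x_i$ lies in no $J_l$, then $1-\Delta b\ge\delta$ and $\Delta_i^2Z=O^*(s/r)$. If $x_i\in J_l$, then $\Delta a_j(x_i)=0$ for all $j<l$. From $\Delta b=\Delta a-\tau\Delta^2a$ and (6), we get
$$1-\Delta b\ge\delta_l-\frac{2w_l}{M_l},\qquad\Delta_i^2Z\ge-(3q_l+7)\frac{w_ls}{M_l}-O^*(\tfrac sr).$$
Moreover $(3q_l+9)w_l/M_l\le6q_lw_l/M_l\le\frac{18}{64}\delta_l$. In both cases, the brackets in (7) are at least $s\delta(\frac12-o(1))$ and $\delta(\frac12-o(1))$, respectively.

Finally, each $H_l$ is submodular and $\bar b\ge\tau'\bar a$. Hence $\nabla_i\nabla_jZ\ge\Delta^2L(|T|)$, with no error term. This is nonnegative, and at least $\delta$ when $|T|\le k$. The values of $\tilde u$ lie in $[0,1]$ by monotonicity. ∎

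**Claim 6.5.** *For large $r$ there is a $k$-blind profile with $u(\mathbf 1)\ge\frac1e-\frac{k-1}{er}-O(\frac1{r\log r})$.*

*Proof.* Let $|T|=j\le k$. The definition of $Z$ and (5) give
$$Z=-\sum_{i\in T}b(x_i,t)+j\Big(\tau'\bar a-\zeta-\frac{L(r)}r\Big)+\binom j2+O^*(\tfrac1r)=\sum_{i\in T}\Delta_iW+\frac{j^2}2+O^*(\tfrac1r).$$
On the other hand,
$$\frac{U(x+\mathbf 1_T)}{U(x)}=1-\frac jr+\frac1{r^2}\Big(\sum_{i\in T}\Delta_iW+\frac{j^2}2\Big)+O^*(r^{-3}).$$
So $\tilde u(x,T)=U(x+\mathbf 1_T)+O^*(U(x)/r^3)$.

Define $u(x,T)=U(x+\mathbf 1_T)$ for $|T|\le k$, and $u=\tilde u$ otherwise. Differences based at $|T|>k$ are unchanged. The others change by less than the slack in Claim 6.4. Thus $u$ is a $k$-blind profile.

Since $a(0)=0$ and $a(1)=1-\delta$, we have
$$W(\mathbf 1)=r\Big(\frac{1-\delta}2-\omega\Big)\ge-r\,(k-1+\zeta+3\delta).$$
The claim follows from $u(\mathbf 1)\ge e^{-1}(1+W(\mathbf 1)/r^2)$ and $\zeta+3\delta=O(1/\log r)$. ∎

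### 6.4 Proofs of the theorems

Theorem 1.1 follows from Claims 4.2, 6.1 and 6.3. Claims 3.2 and 6.1 imply $\rho_2\ge\rho^*$, which with Claim 6.2 proves Theorem 1.2. Theorem 1.3 follows from Claims 5.1, 5.2 and 6.1.

The lower bound in Theorem 1.4 follows from Claims 6.1 and 6.5. For the algorithm, enumerate all independent sets $Q$ of size $k-1$. For each, run Algorithm 2 on the contraction by $Q$ with objective $f(Q\cup\cdot)-f(Q)$, and return the best union found. This takes $\tilde O(n^k)$ queries.

The first $k-1$ elements in a greedy ordering of an optimal base form a set $Q$ with $f(Q)\ge\frac{k-1}rf(O)$. The ratio is therefore at least
$$\frac{k-1}r+\Big(1-\frac{k-1}r\Big)(\rho_{r-k+1}-5\epsilon).$$
Take $\epsilon=r^{-2}$ and apply Claim 4.6. ∎

## References

[1] A. Badanidiyuru and J. Vondrák. Fast algorithms for maximizing submodular functions. In *SODA*, 2014.

[2] G. Călinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 40(6), 2011.

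[3] S. Chen, Y. Gao, K. Lin, X. Sun, and J. Zhang. The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. arXiv:2612.50790.

[4] A. Ene and H. L. Nguyen. A nearly-linear time algorithm for submodular maximization with a knapsack constraint. In *ICALP*, 2019.

[5] K. Fan. Minimax theorems. *Proc. Nat. Acad. Sci. USA*, 39, 1953.

[6] U. Feige, V. S. Mirrokni, and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM J. Comput.*, 40(4), 2011.

[7] Y. Filmus and J. Ward. The power of local search: maximum coverage over a matroid. In *STACS*, 2012.

[8] Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput.*, 43(2), 2014.

[9] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey. An analysis of approximations for maximizing submodular set functions II. *Math. Prog. Study*, 8, 1978.

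[10] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. Syst. Sci.*, 55(1), 1997.

[11] T. Inamdar. A $(1-1/e-\varepsilon)$ FPT approximation for submodular maximization over matroid intersections, and applications. arXiv:2612.42921.

[12] G. L. Nemhauser and L. A. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Math. Oper. Res.*, 3(3), 1978.

[13] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Math. Prog.*, 14, 1978.

[14] M. Streeter, D. Golovin, and A. Krause. Online learning of assignments. In *NIPS*, 2009.

[15] T. Terao. Nearly-linear query algorithm for submodular maximization subject to a matroid constraint. arXiv:2611.05021.

[16] J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.*, 42(1), 2013.
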